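\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\diam}{diam}

\title[A short proof of greedy convergence rates]{A Short Proof of the Convergence Rates for Greedy Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the rates found by Nguyen and Petrova for Orthogonal Matching Pursuit and the Weak Chebyshev Greedy Algorithm, applied to a uniformly smooth and uniformly convex function with a sparse minimizer. The smoothness condition is tested with a step whose length is determined by the decrease that the algorithm has achieved. Such a step is always admissible, and it leads to one inequality from which all the rates follow.

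\smallskip
\noindent
{\bf Key Words:} Orthogonal Matching Pursuit, Convex Optimization, Sparse Minimizers.
\end{abstract}

\maketitle

\section{Introduction}

Greedy algorithms approximate the minimum of a convex function by building a sparse point, one dictionary element at a time. They are attractive in high dimension because their error bounds need not involve the dimension, see \cite{Z,SSZ,T1}. If the function has smoothness of order $q$ and its minimizer lies in the convex hull of the dictionary, the error after $k$ steps is $O(k^{1-q})$, see \cite{T1}. Nguyen and Petrova \cite{NP} obtained faster rates for uniformly convex functions whose minimizer is sparse in an orthonormal basis. The purpose of this note is to simplify the proof of their result.

Let $H$ be a real Hilbert space with orthonormal basis $\{\varphi_j\}$. Let $E:H\to\mathbb R$ be a convex function that attains its minimum at $\bar x$, and suppose that the convex set
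$$
\Omega:=\{x\in H:\ E(x)\le E(0)\}
$$
is bounded. We fix $\alpha,\beta,M>0$ and $1<q\le 2\le p<\infty$, and work under the following hypotheses from \cite{NP}.

\vskip .1in
\noindent
{\bf Condition 0:} The Fr\'echet derivative $E'(x)\in H$ exists for every $x\in\Omega$.

\vskip .1in
\noindent
{\bf Condition 1:} If $x\in\Omega$ and $\|h\|\le M$, then
$$
E(x+h)\le E(x)+\lan E'(x),h\ran+\alpha\|h\|^q .
$$

\noindent
{\bf Condition 2:} If $x\in\Omega$ and $\|h\|\le M$, then
$$
E(x+h)\ge E(x)+\lan E'(x),h\ran+\beta\|h\|^p .
$$

\noindent
In \cite{NP}, Condition 0 also includes a bound $\|E'\|\le M_0$ on $\Omega$, which we do not use.

The result to be proved is Theorem \ref{main}. It contains both main theorems of \cite{NP}, which are Theorems 4.5 and 4.6 in the numbering of the arXiv version. For example, if $\bar x$ has $s$ nonzero coefficients and $p\ne q$, then the iterates $x_k$ of Orthogonal Matching Pursuit satisfy
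$$
E(x_k)-E(\bar x)\le C\,s^{\frac{pq}{2(p-q)}}\,k^{-\frac{p(q-1)}{p-q}},
$$
and if $p=q=2$, the error is at most $(E(0)-E(\bar x))(1-c/s)^k$.

Like the earlier proofs, ours compares the slope of $E$ in the selected direction with the current error and with the decrease of the error. The customary approach is to compute a trial step from the slope. Since Condition 1 is local, this step must then be forced to have length at most $M$. In \cite{NP} this is done with the bound $M_0$ and a damping parameter, which is later optimized in two cases. We compute the trial step from the \emph{decrease}. The decrease never exceeds the initial error, so the step needs neither damping nor truncation (Lemma \ref{slope}). We also use Condition 2 only to estimate the growth of $E$ away from $\bar x$ (Lemma \ref{growth}), and we sum the resulting inequality by comparison with an integral. This removes the weighted arithmetic--geometric mean argument and the inductive lemma on recursive sequences from the proof in \cite{NP}.

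The whole proof consists of three lemmas of a few lines each and one summation, and it relies on no outside result. The sources of its ingredients are given at the end of \S\ref{greedy}.

\section{Conditions on $E$}
\label{cond}

We need one consequence of each of Conditions 1 and 2. Let $n$ be the least positive integer with $\diam\Omega\le nM$, and put
$$
e_0:=E(0)-E(\bar x),\qquad A:=\max\{\alpha,\,e_0M^{-q}\},\qquad B:=\beta n^{2-p}.
$$

\subsection{Condition 1}
If $E$ can decrease only a little along a line, then its slope along that line is small.

\begin{lemma}
\label{slope}
Let $x\in\Omega$, $\|\varphi\|=1$ and $0\le\Delta\le e_0$. If $E\ge E(x)-\Delta$ on the line $x+\mathbb R\varphi$, then
$$
|\lan E'(x),\varphi\ran|\le 2A^{1/q}\Delta^{1-1/q}.
$$
\end{lemma}

\begin{proof}
Condition 1 with $h=\pm u\varphi$ gives
\begin{equation}
\label{test}
|\lan E'(x),\varphi\ran|\le \frac{\Delta+\alpha u^q}{u},\qquad 0<u\le M .
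\end{equation}
Take $u=(\Delta/A)^{1/q}$, which is at most $M$ because $\Delta\le e_0\le AM^q$, and use $\alpha\le A$. (If $\Delta=0$, let $u\to0$.)
\end{proof}

\subsection{Condition 2}
The value of $E$ controls the distance to the minimizer.

\begin{lemma}
\label{growth}
For every $x\in\Omega$ we have $E(x)-E(\bar x)\ge B\|x-\bar x\|^p$.
\end{lemma}

\begin{proof}
Put $h:=(x-\bar x)/n$, $w:=\beta\|h\|^p$ and $z_i:=\bar x+ih\in\Omega$ for $0\le i\le n$. Since $\|h\|\le M$ and $E'(\bar x)=0$, Condition 2 gives $E(z_1)-E(z_0)\ge w$. Adding Condition 2 at $z_i$ for $h$ and for $-h$ gives
$$
E(z_{i+1})-E(z_i)\ge E(z_i)-E(z_{i-1})+2w,\qquad 0<i<n .
$$
Hence $E(x)-E(\bar x)\ge\bigl(1+3+\dots+(2n-1)\bigr)w=n^2w=B\|x-\bar x\|^p$.
\end{proof}

\section{Greedy algorithms for optimization}
\label{greedy}

The following algorithm is due to Temlyakov \cite{T1}. It depends on a sequence of numbers $t_k\in(0,1]$, $k\ge1$.

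\vskip .1in
\noindent
{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)):}
\begin{itemize}
\item {\bf Step $0$:} Start from $x_0:=0$ and $V_0:=\{0\}$.
\item {\bf Step $k$:} If $E'(x_{k-1})=0$, stop, and let all further iterates equal $x_{k-1}$. Otherwise select an index $j_k$ with
\begin{equation}
\label{select}
|\lan E'(x_{k-1}),\varphi_{j_k}\ran|\ge t_k\sup_j|\lan E'(x_{k-1}),\varphi_j\ran|,
\end{equation}
and let $x_k$ minimize $E$ over $V_k:=\operatorname{span}\{\varphi_{j_1},\dots,\varphi_{j_k}\}$.
\end{itemize}

\vskip .1in
\noindent
{\bf Orthogonal Matching Pursuit (OMP(co))} is the case $t_1=t_2=\dots=1$.

\vskip .1in
We consider an arbitrary run of the algorithm and write $e_k:=E(x_k)-E(\bar x)$. The spaces $V_k$ are nested, so $e_0\ge e_1\ge\dots\ge0$ and every $x_k$ lies in $\Omega$.

Let us place our argument among the known ones. Exponential rates for $p=q=2$ were obtained, under related hypotheses, by Shalev-Shwartz, Srebro and Zhang \cite{SSZ} and by Temlyakov \cite{T2}. The damping parameter of \cite{NP} reappears in the work of Gao and Petrova \cite{GP}. Combettes and Pokutta \cite{CP} obtain the exponents of \cite{NP} for a blended algorithm, assuming global smoothness. Berasategui, Bern\'a and Falc\'o \cite[Proposition 3.1]{BBF} handle local smoothness by truncating the step, which again calls for two cases and a bound on the derivative. The rates in \cite{CP,BBF} require a norming dictionary, so they do not cover an infinite orthonormal basis.

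Our use of sparsity in \eqref{sparse} below is the same as in \cite[Lemma 4.3]{NP}; see also \cite{SSZ,T2}. Combining convexity with growth at the minimizer is the standard way to derive a {\L}ojasiewicz inequality, see \cite{BNPS}, and it is used for $p=q=2$ in \cite{T2}. The comparison with an integral is also standard, and an equivalent argument appears in \cite[Lemma 3.7]{BBF}. Lemma \ref{slope} is a local variant of the classical inequality $|f'|^2\le2f\sup|f''|$ for nonnegative functions, see \cite{G}. What we add is its use in place of the damped or truncated step, and the resulting short arrangement of the proof.

\section{Main results}
\label{results}

From now on, the support $\bar S:=\{j:\ \lan\bar x,\varphi_j\ran\ne0\}$ of $\bar x$ is finite and $s:=|\bar S|$. We assume $s\ge1$, since otherwise $x_k=\bar x=0$ for all $k$. We put
$$
K:=2A^{1/q}B^{-1/p}.
$$

\subsection{An auxiliary lemma}
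All the rates come from the following inequality.

\begin{lemma}
\label{step}
If $k\ge1$ and $e_{k-1}>0$, then
\begin{equation}
\label{key}
t_k\,e_{k-1}^{1-1/p}\le K\sqrt s\,(e_{k-1}-e_k)^{1-1/q}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x:=x_{k-1}$ and $g:=E'(x)$. By convexity, $e_{k-1}\le\lan g,x-\bar x\ran$. In particular $g\neq0$, so the algorithm has not stopped. Since $x$ minimizes $E$ over $V_{k-1}$, the coefficients of $g$ vanish at $j_1,\dots,j_{k-1}$. Those of $x-\bar x$ vanish at all the other indices outside $\bar S$. Therefore \eqref{select} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{sparse}
e_{k-1}\le\lan g,x-\bar x\ran=\sum_{j\in\bar S}\lan g,\varphi_j\ran\lan x-\bar x,\varphi_j\ran
\le\frac{\sqrt s}{t_k}\,|\lan g,\varphi_{j_k}\ran|\,\|x-\bar x\| .
\end{equation}
The line $x+\mathbb R\varphi_{j_k}$ lies in $V_k$, where $E\ge E(x_k)$. Thus Lemma \ref{slope} with $\Delta=e_{k-1}-e_k$ and Lemma \ref{growth} bound the last two factors:
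$$
|\lan g,\varphi_{j_k}\ran|\le2A^{1/q}(e_{k-1}-e_k)^{1-1/q},\qquad \|x-\bar x\|\le(e_{k-1}/B)^{1/p}.
$$
Substituting these bounds in \eqref{sparse} gives \eqref{key}.
\end{proof}

\subsection{Convergence rates for OMP(co) and WCGA(co)}

\begin{theorem}[Nguyen and Petrova]
\label{main}
Let $E$ be convex, with $\Omega$ bounded, and let Conditions {\rm 0}, {\rm 1} and {\rm 2} hold. Suppose that the minimizer $\bar x$ has $s$ nonzero coefficients, $1\le s<\infty$. Then the WCGA(co) satisfies the following estimates for every $k\ge1$.

\vskip .1in
\noindent
{\rm (i)} If $p\ne q$, then, with $T_k:=\sum_{i=1}^k t_i^{q/(q-1)}$,
$$
e_k\le C\,s^{\frac{pq}{2(p-q)}}\,T_k^{-\frac{p(q-1)}{p-q}},\qquad
\|x_k-\bar x\|\le (C/B)^{1/p}\,s^{\frac{q}{2(p-q)}}\,T_k^{-\frac{q-1}{p-q}},
$$
where $C$ depends only on $p$, $q$ and $K$.

\vskip .1in
\noindent
{\rm (ii)} If $p=q=2$, then, with $c:=\beta/(4A)\in(0,1/4]$,
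$$
e_k\le e_0\prod_{i=1}^k\Bigl(1-\frac{c\,t_i^2}{s}\Bigr),\qquad
\|x_k-\bar x\|\le\Bigl(\frac{e_0}{\beta}\Bigr)^{1/2}\prod_{i=1}^k\Bigl(1-\frac{c\,t_i^2}{s}\Bigr)^{1/2}.
$$

\noindent
In particular, the OMP(co) satisfies {\rm (i)} with $T_k=k$, and {\rm (ii)} with the two products equal to $(1-c/s)^k$ and $(1-c/s)^{k/2}$.
\end{theorem}

\begin{proof}
The bounds for $\|x_k-\bar x\|$ follow from those for $e_k$ by Lemma \ref{growth}, where $B=\beta$ if $p=2$. We may assume $e_k>0$, so that \eqref{key} holds at each of the steps $i=1,\dots,k$.

(i) Put $q':=\frac q{q-1}$ and $\ell:=q'\bigl(1-\frac1p\bigr)-1=\frac{p-q}{p(q-1)}>0$. We raise \eqref{key} to the power $q'$ and sum. Since $v^{-1-\ell}$ is decreasing in $v$,
$$
\frac{T_k}{(K\sqrt s)^{q'}}\le\sum_{i=1}^k\frac{e_{i-1}-e_i}{e_{i-1}^{1+\ell}}
\le\int_{e_k}^\infty\frac{dv}{v^{1+\ell}}=\frac1{\ell\,e_k^{\ell}} .
$$
As $q'/\ell=pq/(p-q)$, this is the required bound, with $C=(K^{q'}/\ell)^{1/\ell}$.

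(ii) Here $K^2=1/c$, and $c\le1/4$ because Conditions 1 and 2 force $\beta\le\alpha\le A$. The square of \eqref{key} reads $e_i\le(1-c\,t_i^2/s)\,e_{i-1}$, and we multiply these inequalities.
\end{proof}

The two closing remarks compare the statement with \cite{NP}. They are not part of the proof.

\begin{rem}
Our constants depend only on $p,q,\alpha,\beta$ and on the data $M$, $e_0$, $\diam\Omega$ of the function $E$. They do not depend on the basis, on $s$, on $k$ or on the numbers $t_i$. In \cite{NP} the sums and products start at $i=2$, and those bounds follow from ours by dropping the first term or factor. In the arXiv text of \cite[Theorem 4.6(i)]{NP}, the exponents of the sum are printed without their minus signs. We have stated the intended form, which agrees with \cite[Theorem 4.5(i)]{NP}.
\end{rem}

\begin{rem}
The theorems in \cite{NP} do not specify the constant $c$ in (ii). Their proof yields at best $\beta_0/\alpha$, where $\beta_0:=\theta\beta$ and $\theta:=\min\{1,M/\diam\Omega\}$. This value can also be obtained without $M_0$. Let $p=q=2$, keep the notation of the proof of Lemma \ref{step}, and put $a:=|\lan g,\varphi_{j_k}\ran|$ and $d:=\|x-\bar x\|$. Condition 2 with $h=\theta(\bar x-x)$, the convexity bound $E(x+h)\le E(x)-\theta e_{k-1}$, and \eqref{sparse} give
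$$
e_{k-1}+\beta_0d^2\le\lan g,x-\bar x\ran\le\sqrt s\,a\,d/t_k .
$$
Now use \eqref{test} with $u=t_k\beta_0d/(\alpha\sqrt s)\le\theta d\le M$. The terms in $d^2$ cancel, and
$$
e_{k-1}-e_k\ge au-\alpha u^2\ge\frac{\beta_0\,t_k^2}{\alpha\, s}\,e_{k-1}.
$$
\end{rem}

\begin{thebibliography}{99}

\bibitem{BBF} M. Berasategui, P. M. Bern\'a, A. Falc\'o, \emph{Dictionary-restricted first-order descent methods: bounds and convergence rates}, arXiv:2603.12209, 2026.

\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, B. Suter, \emph{From error bounds to the complexity of first-order descent methods for convex functions}, arXiv:1510.08234, 2015.

\bibitem{CP} C. W. Combettes, S. Pokutta, \emph{Blended matching pursuit}, arXiv:1904.12335, 2019.

\bibitem{GP} Z. Gao, G. Petrova, \emph{Rescaled pure greedy algorithm for convex optimization}, arXiv:1505.03606, 2015.

\bibitem{G} G. Glaeser, \emph{Racine carr\'ee d'une fonction diff\'erentiable}, Ann. Inst. Fourier, {\bf 13}(2), 203--210, 1963.

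\bibitem{NP} H. Nguyen, G. Petrova, \emph{Greedy strategies for convex optimization}, arXiv:1401.1754, 2014; Calcolo, {\bf 54}, 207--224, 2017.

\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro, T. Zhang, \emph{Trading accuracy for sparsity in optimization problems with sparsity constraints}, SIAM J. Optim., {\bf 20}, 2807--2832, 2010.

\bibitem{T1} V. N. Temlyakov, \emph{Greedy approximation in convex optimization}, arXiv:1206.0392, 2012.

\bibitem{T2} V. N. Temlyakov, \emph{Chebushev greedy algorithm in convex optimization}, arXiv:1312.1244, 2013.

\bibitem{Z} T. Zhang, \emph{Sequential greedy approximation for certain convex optimization problems}, IEEE Trans. Inform. Theory, {\bf 49}(3), 682--691, 2003.

\end{thebibliography}

\end{document}
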